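# On the Approximability of Multi-Item Capacitated Lot-Sizing and Fixed-Charge Flows of Small Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-item capacitated lot-sizing problem, in which any number of items, each with its own set-up cost and holding cost, share a time-varying production capacity. We assume integer demands and capacities, item costs that do not change over time, and no set-up times. We give a deterministic polynomial-time algorithm that respects every capacity and costs $O(\log^{11}(TD))$ times the optimum, where $T$ is the number of periods and $D$ is the total demand. To our knowledge this is the first polylogarithmic guarantee for the problem. It follows from a result on directed networks. Given a tree decomposition of width $w$, the capacitated fixed-charge flow problem with $m$ arcs and flow value $F$ can be approximated within $O(w^{2+\epsilon}\log^{4+\epsilon}m\,\log 2F)$ for every fixed $\epsilon>0$, and the degree of the polynomial running time does not depend on $w$. Finally, we show that the convex hulls of the single items give no such guarantee, and that time-varying item set-up costs make the problem as hard as general fixed-charge flow.

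**Keywords:** Capacitated lot-sizing, fixed-charge network flow, approximation algorithms, treewidth

## 1 Introduction

In the multi-item capacitated lot-sizing problem (MCLSP), $N$ items compete for one production resource over $T$ periods. The model goes back to Manne [1958]. We write it as

$$\min\ \sum_{t=1}^T\Big(q_ty_t+p_t\sum_{i=1}^N x_{it}\Big)+\sum_{i=1}^N\sum_{t=1}^T\big(K_iy_{it}+h_is_{it}\big)\tag{1}$$

subject to, for all $i$ and $t$,

$$s_{i,t-1}+x_{it}-s_{it}=d_{it},\tag{2}$$

$$\sum_{i=1}^N x_{it}\le c_ty_t,\qquad x_{it}\le c_ty_{it},\tag{3}$$

$$s_{i0}=s_{iT}=0,\qquad x_{it},s_{it}\ge0,\qquad y_t,y_{it}\in\{0,1\}.\tag{4}$$

The variables $x_{it}$ and $s_{it}$ are the production and the closing stock of item $i$ in period $t$. Item $i$ pays $K_i$ whenever it is produced and $h_i$ per unit held. Period $t$ has a joint set-up cost $q_t$ and a unit cost $p_t$; the classical model has $p=q=0$. The demands $d_{it}$ and capacities $c_t$ are nonnegative integers, and all costs are nonnegative rationals.

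We call a solution of (2)–(4) a *plan*. We assume that a plan exists and that every item has some demand. Let $D=\sum_{i,t}d_{it}$ and $n=\max\{2,TD\}$, so that $NT\le n$. Once the set-ups are fixed, what remains is a minimum cost flow problem, so some optimal plan is integral. We write OPT for the optimal cost and $\log$ for $\log_2$.

MCLSP is strongly NP-hard (Chen and Thizy [1990]). The usual polyhedral approach strengthens the formulation one item at a time. In particular, Miller, Nemhauser, and Savelsbergh [1998] relax an interval of periods to the continuous 0–1 knapsack set of Marchand and Wolsey [1999], and derive cover and reverse cover inequalities from it. This leaves open whether solving the model that contains these substructures is possible, in polynomial time, with any good guarantee.

Guarantees are known in special cases. The single item problem has a fully polynomial approximation scheme (van Hoesel and Wagelmans [2001]). When all $K_i$ are zero, Levi, Lodi, and Sviridenko [2008] obtain a factor of 2 for constant capacity, and Li [2017] obtains a factor of 10 for arbitrary capacities; both allow more general holding costs than (1). Federgruen, Meissner, and Tzur [2007] analyze interval heuristics under uniform bounds on the parameters. Chen, Li, and Liang [2025] study fixed-charge transportation, whose pure form arises when all demand falls in the last period and holding is free. None of these results gives a polylogarithmic ratio for arbitrary $K_i$ and $h_i$. The difficulty is that an item with cheap set-ups and expensive storage can occupy almost all of every period, so that the capacity available to the other items bears no relation to $c_t$.

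We prove that MCLSP can be approximated within $O(\log^{11}n)$ in polynomial time. Like the knapsack approach, our method works with intervals of periods and measures capacities against the demand that is still uncovered. The difference is that an interval is treated as a network with few boundary vertices, rather than as one row.

In Section 2, we relax MCLSP to a fixed-charge flow problem in which only $O(\log^2n)$ vertices separate a dyadic interval from the rest of the horizon.

In Section 3, we approximate fixed-charge flows in all networks of this kind. Carr, Fleischer, Leung, and Phillips [2000] gave an approximation scheme for two-terminal series-parallel networks. Dynamic programming on wider networks takes time exponential in the width, which is too slow here. Our main new step is a decomposition of flows in which the fragmentation of an arc grows additively, rather than multiplicatively, over the levels of a recursion.

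Several other tools in Section 3 are borrowed. Rounding a linear program from the root of a tree is due to Garg, Konjevod, and Ravi [2000]. Conditional packing constraints on an unfolded recursion, analyzed by exponential moments, appear in Guo et al. [2022] and in Bamas, Li, and Rohwedder [2025]. Reducing the height of a tree to make such a recursion polynomial follows Chekuri, Even, and Kortsarz [2006]. The derandomization is that of Raghavan [1988].

In Section 4, we turn flows back into plans and prove the main result, Theorem 9. In Section 5, we compare it with single item relaxations and examine its assumptions.

## 2 A Network Relaxation of MCLSP

An instance of the *fixed-charge flow problem* (FCF) consists of a loopless digraph with a set $A$ of $m\ge2$ arcs, a source $\sigma$, a sink $\tau$, and an integer $F\ge1$. Arc $a$ has an integer capacity $u_a\ge 0$, a fixed charge $f_a\ge0$, and a unit cost $g_a\ge0$. For $X\in R_+^A$, let

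$$\operatorname{cost}(X)=\sum_{a:X_a>0}f_a+\sum_ag_aX_a .$$

We seek a $\sigma$–$\tau$ flow $\varphi\le u$ of value $F$ and least cost. If the instance is feasible, it has an integral optimal flow.

### 2.1 Cost Classes

A *class* is a maximal set $C$ of items with the same set-up cost $K_C$ and the same holding cost $h_C$. The following rounding argument is proved in the appendix.

**Lemma 1** *Given an instance of MCLSP, one can list in polynomial time instances with at most $(2+\log n)^2$ classes, $T$ periods, and total demand at most $D$. Plans for these convert in polynomial time to plans for the given instance. For at least one listed instance, every $\alpha$-approximate plan converts to a $6\alpha$-approximate plan.*

### 2.2 The Network

The network keeps one stock per class. It must also record that an item which is seldom set up forces its class to carry stock.

Add empty periods until $T\ge2$ is a power of two. The *dyadic* intervals are $[1,\dots,T]$ and, recursively, the two halves of each dyadic interval with at least two periods. Let $\mathcal I$ be the set of dyadic intervals with at least two periods. For $I\in\mathcal I$, let $l(I)$ be its first period, $I^+$ its right half, and $r(I)$ the first period of $I^+$. Put

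$$\delta_{iI}=\sum_{t\in I^+}d_{it},\qquad \delta_{CI}=\sum_{i\in C}\delta_{iI},\qquad d_{Ct}=\sum_{i\in C}d_{it}.$$

Let $\mathcal I_t=\{I\in\mathcal I: l(I)\le t<r(I)\}$. The sets $I^+$, $I\in\mathcal I_t$, partition $[t+1,\dots,T]$.

The network $G$ has vertices $\sigma,\sigma',\tau$, a vertex $t$ for each period, and vertices $(C,t)$ and $(C,I)$ for each class. Its arcs are as follows.

| Type | Arc | Capacity | Fixed charge | Unit cost |
|---|---|---|---|---|
| 0 | $\sigma\to\sigma'$ | $D$ | 0 | 0 |
| 1 | $\sigma'\to t$ | $c_t$ | $q_t$ | $p_t$ |
| 2 | $t\to(C,t)$ | $D$ | $K_C$ | 0 |
| 3 | $(C,t)\to(C,t+1)$, $t<T$ | $D$ | 0 | $h_C$ |
| 4 | $(C,t)\to\tau$ | $d_{Ct}$ | 0 | 0 |
| 5 | $\sigma\to(C,r(I))$ | $\delta_{CI}$ | 0 | 0 |
| 6 | $(C,I)\to\tau$ | $\delta_{CI}$ | 0 | 0 |
| 7 | $(C,l(I))\to(C,I)$ | $\delta_{CI}$ | 0 | $h_C(r(I)-l(I))$ |
| 8 | $(C,r(I))\to(C,I)$, one for each $i\in C$ | $\delta_{iI}$ | $K_C$ | 0 |

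The required value is $F=D+\sum_{C,I}\delta_{CI}\le D(1+\log T)$. A flow of this value saturates all arcs leaving $\sigma$ and all arcs entering $\tau$.

Denote the flows on arcs of types 2, 3, 7, and 8 by $P_{Ct}$, $e_{Ct}$, $z_{CI}$, and $b_{iI}$, and set $e_{CT}=0$. Conservation at $(C,I)$ reads

$$z_{CI}+\sum_{i\in C}b_{iI}=\delta_{CI}.\tag{5}$$

Thus arcs of types 5–8 have the net effect of moving $z_{CI}$ units from $(C,l(I))$ to $(C,r(I))$. Given (5), conservation at the vertices $(C,t)$ is equivalent to

$$S_{Ct}:=\sum_{j\le t}(P_{Cj}-d_{Cj})=e_{Ct}+\sum_{I\in\mathcal I_t}z_{CI},\qquad t=1,\dots,T.\tag{6}$$

By (6), the unit costs on arcs of types 3 and 7 add up to $\sum_{C,t}h_CS_{Ct}$.

**Proposition 2** *The network $G$ has a feasible flow of cost at most $(1+\log T)\,\mathrm{OPT}$.*

**Proof:** Take an optimal plan and let $P_{Ct}=\sum_{i\in C}x_{it}$, so that $S_{Ct}=\sum_{i\in C}s_{it}$. Set $b_{iI}=\delta_{iI}$ if item $i$ is produced in some period of $I$, and $b_{iI}=0$ otherwise. Define $z$ by (5) and $e$ by (6). The only bound that is not immediate is $e\ge0$.

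Fix $i$ and $t$, and consider the intervals $I\in\mathcal I_t$ in which $i$ is not produced. They are nested. If there are any, then $s_{it}$ covers the demand for $i$ from $t+1$ to the end of the largest one. This range contains their right halves, which are disjoint. Hence

$$s_{it}\ge\sum_{I\in\mathcal I_t}(\delta_{iI}-b_{iI}),$$

and summing over $i\in C$ gives $e_{Ct}\ge0$.

Arcs of types 1, 2, 3, and 7 together cost at most OPT. Each set-up of the plan lies in $\log T$ intervals of $\mathcal I$, so arcs of type 8 cost at most $\mathrm{OPT}\log T$. $\square$

## 3 Fixed-Charge Flows of Small Width

A *hierarchy* for an instance of FCF is a rooted binary tree whose leaves are the arcs. We identify each node with the set $J$ of arcs below it. The *boundary* $\partial J$ consists of the vertices that meet an arc of $J$ and either meet an arc outside $J$ or belong to $\{\sigma,\tau\}$. The hierarchy has *width* $w\ge2$ if $|\partial J|\le w$ for all $J$. We may assume $w\le 2m$.

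**Theorem 3** *Fix $\epsilon\in(0,1]$ and $\chi\ge1$. Given a feasible instance of FCF and a hierarchy of width $w$ and height at most $\chi\log m$, one can find an integral feasible flow whose cost is*

$$O\big(w^{2+\epsilon}\log^{4+\epsilon}m\ \log 2F\big)$$

*times the optimum. The algorithm is deterministic, and its running time is a polynomial whose degree depends only on $\epsilon$ and $\chi$.*

In Sections 3.1–3.3 we fix a target $\theta=2^k\le m$ and show how to send a polylogarithmic fraction of $\theta$ units cheaply. In Section 3.4 we apply this repeatedly to residual networks.

### 3.1 A Nested Linear Relaxation

Let $B\ge2$ be the least power of two with $B\ge(w\log m)^\epsilon$. Keep only the leaves of the hierarchy and the nodes whose depth is a multiple of $\log B$. In the resulting tree, every set has at most $B$ children. Its height $H$ satisfies

$$H=O(\log m),\qquad B^H\le Bm^\chi.\tag{7}$$

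From now on, children and sets $J$ refer to this tree.

A *link* of a non-leaf set $J$ is a triple $(J,v,v')$ with distinct $v,v'\in\partial J$. It stands for sending flow from $v$ to $v'$ inside $J$. A leaf $\{a\}$ has the single link $(\{a\},v,v')$, where $a=(v,v')$. The *skeleton* of a non-leaf set $J$ is the digraph with an edge from $v$ to $v'$ for every link $(J',v,v')$ of every child $J'$. It has at most $Bw^2$ edges.

We unfold the recursion into a tree of *positions*. Each position $\nu$ has a link and a size $\theta_\nu$. The root has link $(A,\sigma,\tau)$ and size $\theta$. A position whose link belongs to a leaf $\{a\}$ is *final*, and we write $a(\nu)=a$. Any other position $\nu$, with link $(J,v,v')$, has the following children:

- if $\theta_\nu\ge2$, a child $\nu/2$ with the same link and size $\theta_\nu/2$;
- for each edge $e$ of the skeleton of $J$, a child $\nu[e]$ with link $e$ and size $\theta_\nu$.

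There is a variable $\xi_\nu\ge0$ for each position, with $\xi_{\nu/2}=0$ when $\theta_\nu=1$. Let $L_\nu(a)$ be the sum of $\theta_\lambda\xi_\lambda$ over the final positions $\lambda$ at or below $\nu$ with $a(\lambda)=a$. The relaxation is

$$\min\ \sum_{\lambda\ \mathrm{final}}\big(f_{a(\lambda)}+g_{a(\lambda)}\theta_\lambda\big)\xi_\lambda\tag{8}$$

subject to $\xi_{\mathrm{root}}=1$ and

$$(\xi_{\nu[e]})_e\ \text{ is a $v$–$v'$ flow of value }\ \xi_\nu-\tfrac12\xi_{\nu/2}\ge0\ \text{ in the skeleton of }J,\tag{9}$$

$$L_\nu(a)\le u_a\xi_\nu.\tag{10}$$

Constraint (9) is imposed for every non-final position $\nu$, with link $(J,v,v')$. Constraint (10) is imposed for every position $\nu$ and arc $a$. It requires the capacities to hold conditionally on each position being used.

**Lemma 4** *The number of positions, and also $(Bw^2)^H$, are bounded by polynomials in $m$ whose degree depends only on $\epsilon$ and $\chi$.*

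**Proof:** A position is determined by its set $J$ together with, for each set on the path from $A$ to $J$, the link used and the number of halvings made there. So there are at most $2m\,(w^2(k+1))^{H+1}$ positions. Now $w^2(k+1)\le2(w\log m)^2\le B^{3/\epsilon}$, and $B=O(m\log m)$. Both claims follow from (7). $\square$

### 3.2 The Value of the Relaxation

The objective (8) pays the fixed charge of an arc once for each separate use. The next lemma shows that few uses are needed.

**Lemma 5** *If $\varphi\le u$ is an integral $\sigma$–$\tau$ flow of value $\theta$, then (8)–(10) has a solution of value at most $\kappa\operatorname{cost}(\varphi)$, where $\kappa=1+HkBw^2$.*

**Proof:** Cancelling cycles does not increase the cost, so we assume that the support of $\varphi$ is acyclic. We first choose routes from the leaves upward, and then divide the flow among them from the root downward.

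*Step 1: Routes.* We give each link $e$ an integer value $\pi(e)\ge0$ so that, for every set $J$:

(i) the links of $J$, with these values, have the same net outflow at each vertex as $\varphi$ restricted to $J$;

(ii) if $\pi(J,v,v')>0$, then the support of $\varphi$ contains a path from $v$ to $v'$.

The link of a leaf $\{a\}$ gets the value $\varphi_a$. Now let $J$ be a non-leaf set whose children have been treated. By (i), the values on its skeleton satisfy conservation at every vertex outside $\partial J$. By (ii), the edges with positive value form no directed cycle.

Repeatedly take a maximal directed path of positive edges, and subtract its smallest value from all its edges. Both ends of the path have nonzero net outflow, so they lie in $\partial J$, and conservation outside $\partial J$ is preserved. Each subtraction empties an edge. We therefore obtain at most $Bw^2$ paths in total, each with a positive integer multiplicity.

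Call the paths from $v$ to $v'$ the *routes* of the link $(J,v,v')$, and let $\pi(J,v,v')$ be their total multiplicity. Then (i) and (ii) hold for $J$. At the root, (ii) and acyclicity give $\pi(A,\tau,\sigma)=0$, so (i) gives $\pi(A,\sigma,\tau)=\theta$.

*Step 2: Requests.* Each link $e$ will receive *requests*, whose lengths are powers of two, at most $\theta$, and sum to $\pi(e)$. The root link receives one request of length $\theta$.

Suppose that $e$ is a link of a non-leaf set $J$ and has received its requests. Lay them end to end on $[0,\pi(e)]$, and call them *pieces*. Lay the routes of $e$ end to end on the same segment, with their multiplicities as lengths. While the interior of some piece contains the endpoint of a route, cut that piece into two halves.

All endpoints are integers, so each route endpoint causes at most $k$ halvings. Over all links of $J$, there are thus at most $kBw^2$ halvings. Each remaining piece lies within one route, and it sends a request of its own length to every edge of that route. By Step 1, the requests received by each link $e'$ of a child of $J$ sum to $\pi(e')$. In particular, those received by the link of $\{a\}$ sum to $\varphi_a$.

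*Step 3: Feasibility.* Place the first request at the root position. If a piece at $\nu$ is halved, place both halves at $\nu/2$. If it sends a request to $e$, place that request at $\nu[e]$. Let $\xi_\nu$ be the number of requests and halves placed at $\nu$.

Every piece at a non-final position is either halved or follows one route, which gives (9). If $\xi_\nu=0$, then nothing lies below $\nu$ and $L_\nu(a)=0$. Otherwise $L_\nu(a)\le\varphi_a\le u_a\le u_a\xi_\nu$. This gives (10).

*Step 4: Counting.* Fix an arc $a$ with $\varphi_a>0$. Say that the link of $\{a\}$ *leads to* $a$, and that another link leads to $a$ if one of its routes contains a link that leads to $a$. By induction and (ii), if $(J,v,v')$ leads to $a$, then the support of $\varphi$ contains a walk from $v$ to $v'$ through $a$.

Consequently, *no route contains two links that lead to $a$*. If one did, the two walks and the part of the route between them would give a closed walk through $a$ in the support of $\varphi$.

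Let $A=J_0\supset J_1\supset\dots\supset J_h=\{a\}$ be the sets containing $a$. Let $R_j$ count the requests received by those links of $J_j$ that lead to $a$. After halving, these links hold at most $R_j+kBw^2$ pieces. Every request counted by $R_{j+1}$ is sent by one of these pieces, and each piece sends at most one. Hence

$$R_{j+1}\le R_j+kBw^2.\tag{11}$$

Since $R_0\le1$, arc $a$ receives at most $\kappa$ requests, and contributes at most $\kappa f_a+g_a\varphi_a$ to (8). Arcs with $\varphi_a=0$ contribute nothing. $\square$

### 3.3 Rounding

**Lemma 6** *Let $\gamma=(k+2)\ln(2m+1)$. From a solution of (8)–(10) of value $Z$, one can find in deterministic polynomial time an integral $\sigma$–$\tau$ flow $\psi\le u$ with value between $\theta/\gamma$ and $\theta$, and with $\operatorname{cost}(\psi)\le2Z$.*

**Proof:** We describe a random process, extract a capacity vector from it, and then make its choices deterministically.

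*Step 1: Calls.* We grow a tree of *calls*, each located at a position $\nu$ with $\xi_\nu>0$. We start with one call at the root. A call at a non-final position $\nu$ is *expanded* as follows.

- With probability $\xi_{\nu/2}/(2\xi_\nu)$, it *splits* into two calls at $\nu/2$.
- Otherwise it becomes a *chain*. Decompose the flow in (9) into simple paths and cycles. Each path is chosen with probability equal to its value divided by $\xi_\nu$, and one call is created at $\nu[e]$ for each edge $e$ of the chosen path.

These probabilities sum to one. A call at $\nu[e]$ is created with probability at most $\xi_{\nu[e]}/\xi_\nu$.

Splitting preserves the total size of the calls, and a chain multiplies it by at most $Bw^2$. Hence there are at most $2\theta(H+1)(Bw^2)^H$ calls, a polynomial number by Lemma 4.

*Step 2: Capacities.* When all expansions are done, assign an integer vector $X\in R_+^A$ to each call. A call at a final position $\lambda$ gets $\theta_\lambda$ on the arc $a(\lambda)$ and zero elsewhere. A split gets the sum of the vectors of its two children. A chain gets the *componentwise maximum* of the vectors of its children.

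For a call at $\nu$ with link $(J,v,v')$, every directed $v$–$v'$ cut has $X$-capacity at least $\theta_\nu$. This is clear for final positions and, by induction, for splits. For a chain, some edge of the chosen path leaves the side of the cut that contains $v$, and the vector of the corresponding child already supplies $\theta_\nu$.

*Step 3: Estimators.* Put $\eta_j=2/(k+2-j)$ for $j=0,\dots,k$. Then $\eta_k=1$ and

$$\eta_{j-1}+\tfrac12\eta_{j-1}^2\le\eta_j.\tag{12}$$

For each arc $a$ with $u_a>0$, let $\mu_\nu(a)=L_\nu(a)/(u_a\xi_\nu)$. By (10), $\mu_\nu(a)\le1$. Arcs with $u_a=0$ are never used, again by (10).

At any stage of the process, we assign numbers $V_a$ and $W$ to every call.

- A final or unexpanded call at $\nu$, with $\theta_\nu=2^j$, has $V_a=\eta_j\mu_\nu(a)$. Its $W$ is the part of (8) at or below $\nu$, divided by $\xi_\nu$.
- For a split whose children have values $V_a'$ and $V_a''$, we put $V_a=V_a'+V_a''+V_a'V_a''$.
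- For a chain, $V_a$ is the sum of the values of its children.
- For both splits and chains, $W$ is the sum of the values of the children.

Expanding a call does not increase its expected $W$. The same holds for $V_a$. Indeed, write $\mu_\nu$ for $\mu_\nu(a)$ and omit terms whose variable $\xi$ is zero. The expected new value is at most

$$\frac{\xi_{\nu/2}}{2\xi_\nu}\Big(2\eta_{j-1}\mu_{\nu/2}+\eta_{j-1}^2\mu_{\nu/2}^2\Big)+\sum_e\frac{\xi_{\nu[e]}}{\xi_\nu}\eta_j\mu_{\nu[e]}
\ \le\ \frac{\eta_j}{u_a\xi_\nu}\Big(L_{\nu/2}(a)+\sum_eL_{\nu[e]}(a)\Big)=\eta_j\mu_\nu ,$$

where we used $\mu_{\nu/2}\le1$ and (12).

The values at the root are affine and nondecreasing in the values of any one unexpanded call. So an expansion does not increase the expectation of

$$\Psi=\frac WZ+\frac1m\sum_aV_a,$$

evaluated at the root. (If $Z=0$, then $W$ stays zero and we omit the first term.) Initially $\Psi\le2$. Each expansion has polynomially many outcomes, and we choose one that does not increase $\Psi$. At the end, $W\le2Z$ and $V_a\le2m$ for all $a$.

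*Step 4: The flow.* In the completed tree, every call satisfies $\operatorname{cost}(X)\le W$ and

$$(1+\eta_0)^{X_a/u_a}-1\le V_a.\tag{13}$$

At a final position, $X_a/u_a=\mu_\nu(a)\le1$, so (13) follows from convexity and $\eta_0\le\eta_j$. It passes to splits by multiplication, and to chains because a maximum of nonnegative numbers is at most their sum.

Since $\ln(1+\eta_0)\ge1/(k+2)$, the root vector satisfies $X\le\gamma u$. Thus the integer capacities $\min\{u_a,X_a\}$ are at least $X_a/\gamma$. By Step 2 they admit a $\sigma$–$\tau$ flow of value at least $\theta/\gamma$. Take an integral maximum flow, reduced to value $\theta$ if necessary. Its cost is at most $\operatorname{cost}(X)\le2Z$. $\square$

### 3.4 Meeting the Demand Exactly

**Proof of Theorem 3:** Let $\varphi^*$ be an integral optimal flow. Starting from zero, we maintain an integral flow $\varphi\le u$ of value $F-R$. Suppose that $R\ge1$.

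Form the residual network. Each arc $a$ has capacity $u_a-\varphi_a$ and keeps its costs. Its reverse has capacity $\varphi_a$ and costs nothing. Splitting every leaf in two gives a hierarchy of width $w$ for this network, with height increased by one. Augmenting $\varphi$ by a residual flow $\psi$ raises its cost by at most $\operatorname{cost}(\psi)$.

The difference $\varphi^*-\varphi$ defines a residual flow of value $R$. It uses at most $m$ arcs and costs at most $\operatorname{cost}(\varphi^*)$. Discard its cycles and decompose the rest into at most $m$ paths with integer values.

Let $\Delta=\max\{1,\lfloor R/(2m)\rfloor\}$, and let $\theta$ be the largest power of two with $\theta\Delta\le\max\{1,R/2\}$. Then $\theta\le2m$ and $\theta\Delta\ge R/4$. Round the value of each path down to a multiple of $\Delta$. This loses nothing if $\Delta=1$, and at most $m\Delta\le R/2$ otherwise.

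Now measure flow in units of $\Delta$: divide the residual capacities by $\Delta$ and round down, and multiply the unit costs by $\Delta$. The resulting network has $2m$ arcs. By the previous paragraph, it has an integral flow of value $\theta$ and cost at most $\operatorname{cost}(\varphi^*)$.

Solve (8)–(10) for this network and apply Lemma 6. By Lemma 5, we obtain a residual flow of cost at most $2\kappa\operatorname{cost}(\varphi^*)$. In the original units, its value lies between $R/(4\gamma)$ and $R$. Augment $\varphi$ by this flow.

We have $\gamma=O(\log^2m)$ and $\kappa=O(w^{2+\epsilon}\log^{2+\epsilon}m)$ in every round. So $R$ reaches zero after $O(\log^2m\,\log2F)$ rounds, and the stated ratio follows. Each round takes polynomial time by Lemmas 4 and 6. $\square$

## 4 Deriving MCLSP Plans from Flows

We return to the network $G$ of Section 2.2. A flow specifies how much of each class to produce. We must divide this production among the items without creating many set-ups.

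**Proposition 7** *From a feasible flow $\varphi$ in $G$, one can construct in polynomial time a plan of cost at most $\operatorname{cost}(\varphi)+\sum_iK_i$.*

**Proof:** Fix a class $C$. The *marks* of an item $i\in C$ are period 1 and the periods $r(I)$ with $b_{iI}>0$. They divide the horizon into intervals, each starting at a mark. The demand for $i$ in one such interval is a *batch*, which is *due* at that mark. The number of batches of the class is at most $|C|$ plus the number of its type 8 arcs that carry flow.

We claim that the batches due by period $t$ have total size at most $\sum_{j\le t}P_{Cj}$. For item $i$, these batches consist of its demand up to $t$ and its demand in the periods $j>t$ that precede its next mark. Such a period $j$ lies in $I^+$ for some $I\in\mathcal I_t$, and $t<r(I)\le j$. So $r(I)$ is not a mark, and $b_{iI}=0$. By (5) and (6), the total demand of this second kind is at most

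$$\sum_{I\in\mathcal I_t}\ \sum_{i\in C:\,b_{iI}=0}\delta_{iI}\ \le\ \sum_{I\in\mathcal I_t}z_{CI}\ \le\ S_{Ct}.$$

The definition of $S_{Ct}$ now gives the claim.

Since $S_{CT}=0$, the batches and the positive lots $P_{Ct}$ have the same total size. Lay the batches end to end on a segment in order of due date. Lay the lots on the same segment in order of period. Where a lot and a batch overlap, produce that amount of the batch's item in the lot's period. By the claim, no batch is late.

The number of overlapping pairs is at most the number of lots plus the number of batches. So the item set-ups of the class cost at most $K_C|C|$ plus the fixed charges that $\varphi$ pays on its arcs of types 2 and 8. The total stock of the class is $S_{Ct}$, so its holding cost is the cost of its arcs of types 3 and 7. The arcs of type 1 enforce the capacities and pay the remaining costs. $\square$

**Proposition 8** *If there are $\rho$ classes, one can construct in polynomial time a hierarchy for $G$ of width $O(\rho)$ and height $O(\log m)$.*

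**Proof:** Let period $t$ *own* its arcs of types 1–4, and let $I\in\mathcal I$ own its arcs of types 5–8. Give the arc of type 0 to $[1,\dots,T]$. The arcs of any one owner meet only $O(\rho)$ vertices.

For a dyadic interval $I$, let $A_I$ consist of all arcs owned by dyadic intervals contained in $I$, including single periods. Consider $t\in I$ other than the first period of $I$. Any $I'\in\mathcal I$ with $l(I')=t$ or $r(I')=t$ is contained in $I$. So all arcs at $(C,t)$ belong to $A_I$. It follows that $\partial A_I$ contains only $\sigma,\sigma',\tau$, and vertices $(C,t)$ in which $t$ is the first period of $I$ or the period following $I$.

For $I\in\mathcal I$ with halves $I_1$ and $I_2$, split $A_I$ into the arcs owned by $I$ and the set $A_{I_1}\cup A_{I_2}$. Split the latter into $A_{I_1}$ and $A_{I_2}$. Split the arcs of each owner by any balanced binary tree. All boundaries have size $O(\rho)$, and the height is at most $2\log T+O(\log m)=O(\log m)$. $\square$

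**Theorem 9** *There is a deterministic polynomial-time algorithm that, for every feasible instance of (1)–(4) with integer demands and capacities and nonnegative costs, returns a plan of cost $O(\log^{11}n)\,\mathrm{OPT}$, where $n=\max\{2,TD\}$.*

**Proof:** By Lemma 1, it suffices to treat instances with $\rho=O(\log^2n)$ classes, and to return the cheapest converted plan. The network $G$ has $m=O(NT)=O(n)$ arcs, and $\log 2F=O(\log n)$.

Apply Theorem 3 with $\epsilon=1/3$ to the hierarchy of Proposition 8. The resulting ratio is

$$O\big((\log^2n)^{7/3}\,\log^{13/3}n\,\log n\big)=O(\log^{10}n).$$

By Proposition 2, the flow found costs $O(\log^{11}n)\,\mathrm{OPT}$. Proposition 7 converts it to a plan at an additional cost of at most $\sum_iK_i$. This is at most OPT, because every item must be set up at least once. $\square$

## 5 Strength of the Result and Special Cases

We have not optimized the exponent in Theorem 9, and we do not know whether a constant ratio is possible. The ratio depends on $D$. It is polylogarithmic in $NT$ when the demands are polynomially or quasi-polynomially bounded, whatever the costs and capacities. The theorem does not cover set-up times.

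### 5.1 Single Item Relaxations

Let $Z_1$ be the bound obtained from the linear relaxation of (1)–(4) by requiring the variables of each item to lie in the convex hull of its own single item problem with capacities $c_t$. This bound is at least as strong as any obtained by adding valid single item inequalities, including all those of Miller, Nemhauser, and Savelsbergh [1998].

**Proposition 10** *For every $T\ge2$, there is an instance with two items, constant capacity, and $n=T^3$ for which $Z_1\le1$ and $\mathrm{OPT}=T$.*

**Proof:** Let $c_t=T$ and $p=q=0$. Item 1 has $K_1=0$, $h_1=T$, and demand $T-1$ in every period. Item 2 has $K_2=1$, $h_2=0$, and a single demand of $T$ in the last period.

Produce item 1 exactly when it is demanded. For item 2, average the $T$ solutions that produce everything in one period. This satisfies all capacities and costs 1.

An integral plan either holds a unit of item 1, at cost at least $T$, or leaves only one unit of capacity per period for item 2. In the latter case it makes $T$ set-ups of item 2, and this costs exactly $T$. $\square$

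### 5.2 Time-Varying Set-up Costs

The assumption that $K_i$ does not depend on the period cannot simply be dropped. The following is the standard transformation of a capacitated flow problem into a transportation problem.

**Proposition 11** *Allow item set-up costs $K_{it}$. Every feasible instance of FCF with $g=0$ can be transformed in polynomial time into a lot-sizing instance with $T=m$, $D=\sum_au_a$, and $h=p=q=0$, having the same optimal value. Every plan yields a feasible flow of no greater cost.*

**Proof:** Make a period of capacity $u_a$ for each arc $a$, and an item for each vertex $v$. All demand falls in the last period. The demand for $v$ is the total capacity of the arcs leaving $v$, increased by $F$ if $v=\tau$ and decreased by $F$ if $v=\sigma$. In period $a=(v,v')$, a set-up costs 0 for item $v$, $f_a$ for item $v'$, and $1+\sum_{a'} f_{a'}$ for every other item.

Total demand equals total capacity, so every period is full. A plan that avoids the third kind of set-up therefore produces some amount $\varphi_a$ of $v'$ and $u_a-\varphi_a$ of $v$ in period $a$. The demand equations say exactly that $\varphi$ is a flow of value $F$, and the necessary set-ups cost $\operatorname{cost}(\varphi)$. Any other plan costs more than every feasible flow. $\square$

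Unless NP has quasi-polynomial time algorithms, directed FCF with $g=0$ and polynomially bounded capacities cannot be approximated within $2^{\log^{1-\epsilon}m}$ for any fixed $\epsilon>0$ (Even, Kortsarz, and Slany [2005]; Chakrabarty, Chekuri, Khanna, and Korula [2015]). Under the same assumption, Theorem 9 does not extend to arbitrary costs $K_{it}$.

### 5.3 Small Treewidth

**Corollary 12** *The conclusion of Theorem 3 holds if, in place of a hierarchy, we are given a tree decomposition of width $w\ge2$ of the underlying undirected graph with $\sigma$ and $\tau$ deleted.*

**Proof:** A tree decomposition of width $w$ can be converted in polynomial time into a rooted binary one of width at most $3w+2$ and logarithmic height (Bodlaender [1988]). Add $\sigma$ and $\tau$ to every bag, and assign each arc to a bag containing both its ends.

Split the arcs assigned to a subtree into those of its top bag and those of the two subtrees below. Split the arcs of each bag by a balanced tree. Every set obtained has its boundary in one bag, so the hierarchy has width $O(w)$ and height $O(\log m)$. $\square$

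For example, consider single item lot-sizing with $M$ production stages in series. Allow arbitrary integer capacities and nonnegative time-varying set-up, production, and holding costs at every stage. After deleting $\sigma$ and $\tau$, its network is an $M\times T$ grid, which has treewidth at most $M$. Corollary 12 gives the ratio $O(M^{2+\epsilon}\log^{4+\epsilon}(2MT)\log2D)$, in time polynomial in both $M$ and $T$.

## Appendix

**Proof of Lemma 1:** If all costs are zero there is nothing to prove. Otherwise let $\beta$ be the smallest positive cost coefficient. Some optimal plan is integral, so either $\mathrm{OPT}=0$ or $\mathrm{OPT}\ge\beta$. We try $Z=0$ and all values $Z=2^j\beta$, $j\ge0$, up to twice the cost of an arbitrary integral plan. There are polynomially many trials, and one of them satisfies $\mathrm{OPT}\le Z\le2\,\mathrm{OPT}$.

For a given $Z$, produce every item with $h_i>Z$ exactly when it is demanded. Remove these items, subtract their production from the capacities, and set $q_t=0$ in the periods they use. Let $Z_0$ be the cost of this production, including its joint set-ups. Discard the trial if some $K_i>Z$, or if the remaining instance is infeasible.

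Next, raise each remaining $K_i$ and $h_i$ to the least number of the form $2^jZ/n$, with $j\ge0$ an integer, that is at least as large. Each coefficient then takes at most $2+\log n$ values. A plan for the new instance, together with the removed production, is a plan for the given instance. Its original cost is at most $Z_0$ plus its new cost.

Now suppose that $\mathrm{OPT}\le Z\le2\,\mathrm{OPT}$. Every $K_i$ is at most $Z$, and an integral optimal plan holds no stock of an item with $h_i>Z$. So this trial is not discarded, and before rounding the remaining instance has a plan of cost at most $\mathrm{OPT}-Z_0$.

Rounding replaces a coefficient $x$ by at most $2x+Z/n$. A plan has at most $NT\le n$ item set-ups, and $\sum_{i,t}s_{it}\le TD\le n$. The new optimum is therefore at most

$$2(\mathrm{OPT}-Z_0)+2Z\le6\,\mathrm{OPT}-2Z_0.$$

An $\alpha$-approximate plan for it converts to a plan of cost at most $Z_0+\alpha(6\,\mathrm{OPT}-2Z_0)\le6\alpha\,\mathrm{OPT}$. $\square$
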